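\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace,algorithm,algorithmic}

\newcommand{\LTL}{\textsc{ltl}\xspace}
\newcommand{\LTLf}{\textsc{ltl}$_f$\xspace}
\newcommand{\LTLfp}{\textsc{ltl}$_f$+\xspace}
\newcommand{\DFA}{\textsc{dfa}\xspace}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Env}{\mathsf{Env}}
\newcommand{\Task}{\mathsf{Task}}
\newcommand{\true}{\mathit{true}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\wX}{\widetilde{\mathsf{X}}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\W}{\mathbin{\mathsf{W}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\Nx}{\mathsf{N}}
\newcommand{\La}{\mathsf{L}}
\newcommand{\f}[1]{\mathit{#1}}

\begin{document}

\title{\LTLf Safety Tasks with Hidden Bits: One Bit for \LTL Synthesis, Two for Doubly Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
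\titlerunning{\LTLf Safety Tasks with Hidden Bits}
\institute{}
\maketitle

\begin{abstract}
We show that, up to one hidden output bit, \LTL synthesis under \LTL environment specifications is a special case of \LTLf synthesis for a single safety task. From an \LTL formula we compute an equirealizable \LTLf safety task that implies it on every trace. The task has one extra output proposition and linear size, measured in distinct subformulas. Without extra propositions, such a task can require exponential size. With one hidden output and one hidden input, \LTLf safety tasks of size $O(n)$ emulate every family of deterministic safety automata that can be constructed in time $2^{2^{O(n)}}$ from descriptions of length $n$. The emulation runs in real time and preserves exactly the winning strategies. Conversely, whatever can be emulated in this way has the winning strategies of such a family.
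\end{abstract}

\section{Introduction}

In synthesis under environment specifications, one looks for an agent strategy that fulfils a task against all environments that behave as specified \cite{AGMR19,PR89}. When the specifications are written in \LTL, this calls for automata on infinite words. When they are written in \LTLf, the variant of \LTL on finite traces, deterministic finite automata and very simple games are enough \cite{DV13,DV15}. Much recent work asks how far this simpler technology reaches.

Aminof et al.~\cite{source} use an \LTLf formula $\varphi$ on infinite traces in two ways:
\[
\exists\varphi \ \text{ (some prefix satisfies $\varphi$)}, \qquad \forall\varphi \ \text{ (every prefix satisfies $\varphi$)}.
\]
The first is a reachability property and the second a safety property. They solve twelve combinations of such tasks and environment specifications without passing through \LTL synthesis. Later work has enlarged the language to arbitrary Boolean combinations and to the logic \LTLfp, which is as expressive as \LTL \cite{ADRV,DHHP}. Weinhuber et al.~\cite{WPDV} translate \LTL into \LTLfp, with an exponential blow-up in the worst case. Synthesis for full \LTLfp, however, uses games with more general winning conditions.

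In this paper, we keep the language and ask what one of the simplest of the twelve cases can already do: a task $\forall\varphi$ with no environment specification. As a set of traces, $\forall\varphi$ is only a safety property. But the goal of synthesis is a strategy, and a strategy may use \emph{hidden} propositions that are discarded when it is deployed. We prove three results, in which size is the number of distinct subformulas.

\begin{enumerate}
\item \emph{One hidden bit suffices for \LTL.} For every \LTL formula $\psi$ there are \LTLf formulas $\varphi_s,\varphi_r$ of linear size, with one fresh proposition $z$, such that
\[ \forall\varphi_s \ \models\ \psi\ \models\ \exists\varphi_r . \]
The three are equirealizable if $z$ belongs to the agent on the left and to the environment on the right. Every strategy for $\forall\varphi_s$ is thus a strategy for $\psi$. This extends to environment specifications and, with more hidden propositions, to \LTLfp.
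\item \emph{Two hidden bits capture doubly exponential time.} With a hidden output and a hidden input, safety tasks of linear size emulate precisely those families of specifications that have the same winning strategies as deterministic safety automata constructible in time $2^{2^{O(n)}}$. These automata need not be definable in \LTL.
\item \emph{The hidden bits are needed.} Without $z$, the formula $\varphi_s$ can require exponential size. Without hidden inputs, the second result fails unless EXPSPACE $=$ 2EXPTIME.
\end{enumerate}

Both upper bounds make the agent write a computation of a Turing machine on $z$. The obstacle is that one machine step takes exponentially many rounds, while the environment moves in every round. So the machine cannot read the play letter by letter. For \LTL, it reads a summary of each long block of the play. The size of the summary does not depend on the length of the block, and the formula checks its entries. For general automata, the agent announces the state reached after each block, and the environment may dispute the announcement.

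Since \LTL and \LTLf realizability are both 2EXPTIME-complete, some polynomial reduction between the two decision problems exists. That fact alone relates neither their plays nor their strategies. Reductions of \LTL synthesis to safety games that count visits to accepting states are well known \cite{KV05,SF07,FJR09}, and we use their counting argument. They produce automata with exponentially many counters, whereas we need a formula of linear size. Extra outputs were used in \cite{BSK17} to reduce \textsc{ctl}$^*$ synthesis to \LTL synthesis. Checking an exponential-space computation through the prefixes of a trace is the idea behind the hardness result of Bansal et al.~\cite{BLTVW}. Settling claims by disputes comes from refereed games and refereed delegation \cite{FK97,CRR13}. To our knowledge, the three results above are new. They concern the power of the specification language, and we make no claim of practical efficiency.

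\section{Preliminaries}

\paragraph{Traces and formulas.}
A \emph{trace} is a non-empty finite or infinite string over $2^{\Prop}$, indexed from $0$. Its prefix of length $t$ is $\pi_{<t}$. Formulas are built from atoms with $\neg$, $\wedge$, $\X$ (next) and $\U$ (until). They are \LTL formulas when read on infinite traces and \LTLf formulas when read on finite ones, where $\X\theta$ is false at the last position. We use $\F,\G,\W,\R$ (eventually, always, weak until, release), the weak next $\wX\theta=\neg\X\neg\theta$, and $\f{last}=\neg\X\true$.

The \emph{size} $|\theta|$ is the number of distinct subformulas of $\theta$, and algorithms share repeated subformulas. Written out as trees, the formulas that we construct have length polynomial in the written length of the input.

The quantifiers in $\exists\varphi$ and $\forall\varphi$ range over non-empty finite prefixes. An \LTLfp formula \cite{ADRV} is a Boolean combination of formulas $\exists\varphi$, $\forall\varphi$, $\forall\exists\varphi$ (infinitely many prefixes satisfy $\varphi$) and $\exists\forall\varphi$ (all but finitely many do). A \emph{property} is a set of infinite traces. We read properties and formulas on traces with additional propositions by ignoring those propositions.

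\paragraph{Automata.}
A \emph{safety automaton} is a finite, possibly nondeterministic, transition system with one initial state. It accepts the infinite traces on which it has an infinite run. It is \emph{deterministic} if each state has at most one successor on each letter.

An \LTLf formula $\varphi$ can be converted to a \DFA in time $2^{2^{O(|\varphi|)}}$ \cite{DV15}. Deleting the transitions into non-final states gives a deterministic safety automaton for $\forall\varphi$.

\section{Problem Description}

\paragraph{Reactive synthesis.}
The set $\Prop$ is partitioned into \emph{inputs} $\mathcal X$ and \emph{outputs} $\mathcal Y$. In each round the agent chooses the outputs and then the environment chooses the inputs. An agent strategy is a map $(2^{\mathcal X})^*\to2^{\mathcal Y}$, and an environment strategy is a map $(2^{\mathcal Y})^+\to2^{\mathcal X}$. The \emph{plays} of a strategy are the infinite traces that follow it. A strategy \emph{enforces} a property if all its plays have that property. A property is \emph{realizable} if some agent strategy enforces it.

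We use the following standard consequence of the translations into deterministic parity automata \cite{VW94,Pit07,ADRV} and of the positional determinacy of parity games.

\begin{lemma}\label{lem:small}
There is a constant $c$ such that, for every \LTL or \LTLfp formula $\psi$, either the agent can enforce $\psi$ or the environment can enforce $\neg\psi$. That player can do so by a strategy whose plays form the language of a safety automaton with at most $2^{2^{c|\psi|}}$ states.
\end{lemma}

\paragraph{Environment specifications.}
Let $\Env$ be a property that the environment can enforce. An agent strategy enforces $\Task$ \emph{under} $\Env$ if $\Task$ holds on its play against every environment strategy that enforces $\Env$. For $\omega$-regular properties, such a strategy exists iff $\Env\to\Task$ is realizable, and every strategy that enforces $\Env\to\Task$ is one \cite{AGMR19}.

\paragraph{Hidden propositions.}
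Let $\mathcal E$ and $\mathcal Z$ be sets of fresh inputs and outputs. The \emph{projection} of an agent strategy over the extended propositions is obtained by giving it the value false for all of $\mathcal E$ in every round, and erasing $\mathcal Z$ from its moves. Projection does not change the timing of the play.

An \emph{annotator} $\zeta$ chooses the values of $\mathcal Z$ in each round as a function of the earlier rounds. We write $\pi^\zeta$ for the trace $\pi$ annotated by $\zeta$. For an agent strategy $\sigma$ over $\Prop$, the strategy $\sigma^\zeta$ follows $\sigma$ on $\mathcal Y$ and $\zeta$ on $\mathcal Z$. Its projection is $\sigma$.

\begin{definition}
An \LTLf formula $\varphi$ \emph{emulates} a property $P$ over $\Prop$ if:
\begin{description}
\item[(E1)] the projection of every agent strategy that enforces $\forall\varphi$ enforces $P$;
\item[(E2)] there is an annotator $\zeta$ such that $\sigma^\zeta$ enforces $\forall\varphi$ whenever $\sigma$ enforces $P$.
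\end{description}
\end{definition}

In that case the strategies for $P$ are exactly the projections of the strategies for $\forall\varphi$. We can now state the main results, which Table~\ref{tab} summarizes.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Specification & Hidden & Guarantee for $\forall\varphi$ & Size of $\varphi$\\
\hline
\LTL & none & implies it, equirealizable & $2^{\Omega(n)}$ (Thm.~\ref{thm:lower})\\
\LTL & 1 output & implies it, equirealizable & $O(n)$ (Thm.~\ref{thm:one})\\
\LTLfp & $O(n)$ outputs & implies it, equirealizable & $O(n)$ (Thm.~\ref{thm:one})\\
automaton & 1 output, 1 input & same strategies & $O(n)$ (Thm.~\ref{thm:two})\\
\hline
\end{tabular}
\medskip
\caption{Worst-case cost of reducing a specification of size $n$ to one safety task. The last row concerns deterministic safety automata built in time $2^{2^{O(n)}}$ from a description of length $n$.}
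\label{tab}
\end{table}

\begin{theorem}\label{thm:one}
From an \LTL formula $\psi$ one can compute in polynomial time \LTLf formulas $\varphi_s,\varphi_r$ over $\Prop\cup\{z\}$, of size $O(|\psi|)$, such that $\forall\varphi_s\models\psi\models\exists\varphi_r$ and the following are equivalent:
\begin{enumerate}
\item[(a)] $\psi$ is realizable;
\item[(b)] $\forall\varphi_s$ is realizable, with $z$ an output;
\item[(c)] $\exists\varphi_r$ is realizable, with $z$ an input.
\end{enumerate}
The same holds for an \LTLfp formula with $r$ quantified subformulas, with $r+1$ fresh propositions in place of $z$.
\end{theorem}

A \emph{family} assigns to each non-empty string $x$ over a fixed alphabet a property $P_x$ over at most $|x|$ propositions. We assume that its inputs and outputs can be listed in polynomial time.

\begin{theorem}\label{thm:two}
For every family $(P_x)$ the following are equivalent.
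\begin{enumerate}
\item[(a)] One can compute in time $2^{2^{O(|x|)}}$ a deterministic safety automaton that is enforced by the same agent strategies as $P_x$.
\item[(b)] One can compute in polynomial time an \LTLf formula of size $O(|x|)$ that emulates $P_x$ with one hidden output and one hidden input.
\item[(c)] One can compute in time $2^{2^{O(|x|)}}$ an \LTLf formula of size $O(|x|)$ that emulates $P_x$, where any number of its atoms may be hidden.
\end{enumerate}
\end{theorem}

\section{Building Blocks for the Algorithms}

\paragraph{Truncation.}
For \LTLf formulas $\theta$ and $\gamma$, define $\theta|_\gamma$ by keeping atoms and Boolean connectives and setting
\[
(\X\alpha)|_\gamma=\X(\gamma\wedge\alpha|_\gamma),\qquad
(\alpha\U\beta)|_\gamma=\alpha|_\gamma\U(\gamma\wedge\beta|_\gamma).
\]
Its size is $O(|\theta|+|\gamma|)$. If $\gamma$ holds exactly at the first $t\ge1$ positions of a finite trace $\rho$, then a structural induction shows that $\rho\models\theta|_\gamma$ iff $\rho_{<t}\models\theta$.

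\paragraph{Types and threads.}
We need the usual tableau \cite{VW94} in a form that works on blocks of letters. Fix a formula with $n$ subformulas. A \emph{type} is any set of these subformulas. For a letter $a$ and a type $\tau$, define the type $a\tau$ by induction on subformulas. An atom is in $a\tau$ iff it is in $a$, Boolean connectives are evaluated as usual, and
\begin{align*}
\X\alpha\in a\tau &\iff \alpha\in\tau,\\
\alpha\U\beta\in a\tau &\iff \beta\in a\tau,\ \text{ or }\ \alpha\in a\tau\text{ and }\alpha\U\beta\in\tau .
\end{align*}
For a finite trace $v=a_1\cdots a_l$, put $v\tau=a_1(\cdots(a_l\tau))$. Let $\f{tp}(\rho)$ be the set of subformulas satisfied by a finite or infinite trace $\rho$. Then $\f{tp}(v\rho)=v\,\f{tp}(\rho)$. The definition also gives the following.
\begin{quote}
$(*)$ Whether $\theta\in v\tau$ depends only on $v$ and on which subformulas of $\theta$ are in $\tau$. It depends monotonically on whether $\theta$ itself is in $\tau$, and not at all unless $\theta$ is an until formula.
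\end{quote}

We say that $(v,\tau)$ \emph{settles} $\theta$ if $\theta\notin v\tau$ or $\theta\in v(\tau\setminus\{\theta\})$. Note that this can be read off the map $\tau\mapsto v\tau$. Let $\pi=v_0v_1\cdots$ be split into finite traces. A \emph{thread} is a sequence of types with $\tau_s=v_s\tau_{s+1}$ for all $s$. It is \emph{fair} if each subformula is settled by $(v_s,\tau_{s+1})$ for infinitely many $s$.

\begin{lemma}\label{lem:thread}
The sequence $\tau_s=\f{tp}(v_sv_{s+1}\cdots)$ is the unique fair thread.
\end{lemma}
\begin{proof}
This sequence is a thread. By $(*)$, only a formula $\theta=\alpha\U\beta$ can fail to be settled. If $\theta\notin\tau_s$, it is settled at $s$. Otherwise, let $v_{s'}$ be the first block with $s'\ge s$ in which $\beta$ holds somewhere. Then $\theta$ is settled at $s'$. So the thread is fair.

Now take any fair thread. Applying single letters extends it to a labelling of all positions by types. We show by induction on subformulas that the labels are correct. The only non-trivial case is $\theta=\alpha\U\beta$. Wherever $\theta$ holds it is in the label, by backward induction from the position of $\beta$. Suppose $\theta$ is in the label of a position at which it fails. Then $\alpha\wedge\neg\beta$ holds there, and at the next position $\theta$ is again in the label and fails. So from some point on, $\theta$ is in every label and $\beta$ never holds. By $(*)$, removing $\theta$ from $\tau_{s+1}$ does not change the labels of $\beta$ in $v_s$. Hence $\theta$ is not settled for any large $s$, which contradicts fairness. \qed
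\end{proof}

\paragraph{Machines on a hidden track.}
A \emph{track machine} $M$ is a deterministic one-tape Turing machine that receives an extra bit, the \emph{answer}, at every step. It never halts, but may idle forever. Some of its control states are marked as \emph{cut}, \emph{choice} or \emph{rejecting} states, and the initial state is a cut state. Each tape symbol has a Boolean component. The value of this component in cell $i$ is the $i$-th \emph{parameter}.

Fix a non-empty input $x$ and a number $m$ such that $|x|<2^m$ and $M$ stays in cells $1,\dots,2^m-1$ for all answers. A configuration is a string of length $2^m$ over a fixed alphabet $\Delta$. Cell $0$ holds a marker $\#$, and the scanned cell also holds the control state. There is a function $g:\Delta^3\times\{0,1\}\to\Delta$ that gives the next content of each cell $i\ge1$ from the cells $i-1,i,i+1$ and the answer, where cell $2^m$ is read as $\#$.

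Answers $b_1,b_2,\dots$ determine configurations $C_0,C_1,\dots$, where $b_{j+1}$ leads from $C_j$ to $C_{j+1}$. Put $b_0=0$. We encode this computation as a sequence of \emph{frames}. Frame number $j2^m+i$ has a payload $p_1\cdots p_w$ of $w=2m+O(1)$ bits, which consists of:
\begin{itemize}
\item a \emph{counter}, equal to the frame number modulo $2^{2m}$;
\item the bit $b_j$;
\item a fixed-length code for cell $i$ of $C_j$.
\end{itemize}
The frame is written on the proposition $z$ as $110\,p_10\,p_20\cdots p_w0$, which takes $\Lambda=2w+3$ rounds. The pattern $11$ occurs only at the start of a frame. The frames of $C_j$ form \emph{row} $j$.

\begin{definition}
Let $\eta$ be an \LTLf formula, called the \emph{probe}, which may mention $z$. An infinite trace \emph{carries a run} if its values of $z$ encode a computation as above, and, whenever $C_j$ is not in a choice state, $b_{j+1}=1$ iff the prefix that ends with row $j$ satisfies $\eta$.
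\end{definition}

Thus row $j+1$ is determined by the rounds before it, apart from one free bit after each choice state.

At the start of a frame, $\X^{2i+1}z$ reads $p_i$. In this way we obtain formulas $a_0,\dots,a_{2m-1}$ for the counter (least significant bit first), $\f{ans}$ for the answer, and $[d]$ for ``the cell holds $d$''. For $D\subseteq\Delta$ let $[D]=\bigvee_{d\in D}[d]$. Let $\f{Cut}$, $\f{Choice}$ and $\f{Rej}$ be the sets of symbols with a control state of the respective kind, and $\f{One}$ the set of symbols with Boolean component~$1$. We use the following abbreviations, whose meaning on a prefix of an encoding is shown on the right.
\begin{align*}
\f{fr}&=z\wedge\X z\wedge\X^{\Lambda-1}\true &&\text{a complete frame starts here}\\
\Nx\theta&=\X(\neg\f{fr}\U(\f{fr}\wedge\theta)) &&\text{$\theta$ holds at the next such frame}\\
\f{fin}&=\f{fr}\wedge\neg\Nx\true &&\text{the last such frame starts here}\\
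\La\theta&=\F(\f{fin}\wedge\theta) &&\text{$\theta$ holds at that frame}\\
\f{row}&=\f{fr}\wedge\textstyle\bigwedge_{i<m}\neg a_i &&\text{a row starts here}\\
\f{cur}&=\f{row}\wedge\neg\X\F\f{row} &&\text{the row of $\f{fin}$ starts here}\\
\f{st}_D&=\f{row}\wedge\X(\neg\f{row}\U(\f{fr}\wedge[D])) &&\text{this row has a cell in $D$}\\
\f{same}&=\f{fr}\wedge\textstyle\bigwedge_{i<m}(a_i\leftrightarrow\La a_i) &&\text{same cell number as $\f{fin}$}\\
\f{mate}&=\f{same}\wedge\X(\neg\f{same}\U\f{fin}) &&\text{exactly $2^m$ frames before $\f{fin}$}
\end{align*}

\begin{lemma}\label{lem:run}
Fix $M$. Given $x$, $m$ in unary, and $\eta$, one can compute in polynomial time an \LTLf formula $\textsc{Run}(x,m,\eta)$ of size $O(|x|+m+|\eta|)$ such that an infinite trace satisfies $\forall\,\textsc{Run}(x,m,\eta)$ iff it carries a run that never rejects.
\end{lemma}
\begin{proof}
Let $\f{form}=z\wedge\wX z\wedge\bigwedge_{i=1}^{w+1}\wX^{2i}\neg z$. Write $C_0$ as $\#d_1\cdots d_{|x|}$ followed by blanks. Put $\f{init}_{|x|+1}=(\f{fr}\to[\f{blank}])\W\f{row}$, and $\f{init}_i=[d_i]\wedge\neg\Nx\neg\f{init}_{i+1}$ for $1\le i\le|x|$. The formula is the conjunction of the following, where (5) is taken for all $d,d',d''\in\Delta$ and $b\in\{0,1\}$.
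\begin{gather}
\f{form}\wedge\G\big(z\wedge\X z\to\wX^{\Lambda}\f{form}\big)\\
\big(\f{fr}\to\textstyle\bigwedge_i\neg a_i\big)\wedge
\G\big(\f{fr}\wedge\Nx\true\to\textstyle\bigwedge_i(\Nx a_i\leftrightarrow(a_i\oplus\bigwedge_{l<i}a_l))\big)\\
\G(\f{row}\to[\#])\wedge\G\big(\f{fr}\wedge\Nx\neg\f{row}\to(\f{ans}\leftrightarrow\Nx\f{ans})\big)\\
\f{fr}\to\neg\f{ans}\wedge\neg\Nx\neg\f{init}_1\\
\begin{gathered}
\F\big(\f{fr}\wedge[d]\wedge\Nx(\f{mate}\wedge[d']\wedge\Nx[d''])\big)\wedge\La\big(\neg\f{row}\wedge(\f{ans}\leftrightarrow b)\big)\\
\to\La[g(d,d',d'',b)]
\end{gathered}\\
\F\big(\f{row}\wedge\neg\f{st}_{\f{Choice}}\wedge\X(\neg\f{row}\U\f{cur})\big)\to\big(\La\f{ans}\leftrightarrow\eta|_{\X\F\f{cur}}\big)\\
\G\neg\f{st}_{\f{Rej}}
\end{gather}
All prefixes satisfy (1) iff the values of $z$ form a sequence of frames. Given this, they all satisfy (2) iff the counters are correct, and then the abbreviations have their stated meaning. Conjunct (3) says that each row starts with $\#$ and has a constant answer bit. Conjunct (4) fixes the rest of row $0$.

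Conjuncts (5) and (6) are vacuous until a frame of row $1$ is complete. So consider a prefix whose last complete frame is cell $i$ of row $j+1$. For $i\ge1$, conjunct (5) says that this cell is obtained by $g$ from cells $i-1,i,i+1$ of row $j$. When $i=2^m-1$, the third of these is the marker of row $j+1$, as required. The guard $\X\F\f{cur}$ holds exactly in rows $0,\dots,j$. Hence (6) says that $b_{j+1}$ is the value of $\eta$ on these rows, unless $C_j$ is in a choice state.

Every frame is the last complete frame of some prefix. By induction on frames, all prefixes satisfy (1)--(6) iff the trace carries a run. Conjunct (7) excludes rejection.

For the size, the chains of $\X$ and $\wX$ and the conjunctions $\bigwedge_{l<i}a_l$ are shared, and contribute $O(m)$ subformulas. Each use of $\Nx$ or $\La$ adds $O(1)$ subformulas, and there are $O(|x|+m)$ uses. The truncation adds $O(|\eta|)$. \qed
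\end{proof}

\paragraph{Blocks and parameters.}
The first position of a row in a cut state is a \emph{cut}. In particular, position $0$ is a cut. A \emph{block} is the part of the trace, restricted to $\Prop$, from one cut up to but excluding the next. Our probes use
\begin{gather*}
\f{cut}=\f{st}_{\f{Cut}},\qquad
\f{in}=\X\big(\neg\f{cut}\U(\f{cut}\wedge\neg\X\F\f{cut})\big),\\
\f{par}_i=\F(\f{cur}\wedge\Nx^i[\f{One}]).
\end{gather*}
On a prefix that ends with a complete row, $\f{in}$ holds exactly in the last completed block. The formula $\f{par}_i$ gives the current value of parameter $i$ at every position up to and including the last cut. Together, $\f{par}_1,\dots,\f{par}_l$ have $O(m+l)$ subformulas. We give parameters names and write $\langle\f{name}\rangle$ for the corresponding formula.

A machine can therefore ask a question about the last block by setting its parameters and reading the next answer. The block stays available until the machine cuts again.

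\section{\LTL Tasks, One Hidden Bit}

Algorithm~\ref{alg:one} is the track machine for \LTL. Let $\psi$ have subformulas $\theta_0=\psi,\theta_1,\dots,\theta_{n-1}$. The machine treats types as $n$-bit vectors and does not otherwise depend on $\psi$.

Intuitively, it follows all threads that start by claiming that $\psi$ is false. Each thread has a score, which grows as the thread settles the subformulas in cyclic order. The machine rejects when a score becomes too large. While it works on one block, the next block accumulates. This causes no backlog, because the machine needs only the map $\tau\mapsto v\tau$ of a block $v$, however long $v$ is.

\begin{algorithm}[h]
\caption{Track machine for \LTL}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE $n$ and $k$ in unary
\STATE $K=n\cdot2^n\cdot2^{2^k}$
\STATE for every type $\tau$: $c(\tau)=0$ if $\theta_0\notin\tau$, and $c(\tau)=\bot$ otherwise
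\LOOP
\STATE cut, and call the completed block $v$
\STATE for every type $\tau$: obtain $v\tau$ from the probe, bit by bit
\STATE for every type $\tau$: $c'(\tau)=c(v\tau)+1$ if $c(v\tau)\ne\bot$ and $(v,\tau)$ settles $\theta_{c(v\tau)\bmod n}$, and $c'(\tau)=c(v\tau)$ otherwise
\STATE $c=c'$; \textbf{if} $c(\tau)=K$ for some $\tau$ \textbf{then} reject
\ENDLOOP
\end{algorithmic}
\end{algorithm}

For Line 5 we use two parameters per subformula $\theta$. The parameter $\langle\theta\rangle$ says that $\theta\in\tau$, and $\langle?\theta\rangle$ selects the bit that is asked for. Define $\widehat\theta$ by keeping atoms and Boolean connectives and setting
\begin{align*}
\widehat{\X\alpha}&=\X\big((\f{in}\wedge\widehat\alpha)\vee(\neg\f{in}\wedge\langle\alpha\rangle)\big),\\
\widehat{\alpha\U\beta}&=(\f{in}\wedge\widehat\alpha)\U\big((\f{in}\wedge\widehat\beta)\vee(\neg\f{in}\wedge\langle\alpha\U\beta\rangle)\big).
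\end{align*}
By structural induction, $\widehat\theta$ holds at a position of the last block iff $\theta\in v'\tau$, where $v'$ is the suffix of the block from that position. So the probe
\[
\eta_\psi=\F\Big(\f{cut}\wedge\f{in}\wedge\bigvee_{i<n}(\langle?\theta_i\rangle\wedge\widehat{\theta_i})\Big)
\]
returns the selected bit of $v\tau$. Its size is $O(n+m)$.

\begin{theorem}\label{thm:cert}
From an \LTL formula $\psi$ and a number $k$ in unary one can compute in polynomial time an \LTLf formula $\varphi_{\psi,k}$ over $\Prop\cup\{z\}$, of size $O(|\psi|+k)$, with the following properties.
\begin{enumerate}
\item[(i)] $\forall\varphi_{\psi,k}\models\psi$.
\item[(ii)] There is an annotator $\zeta$, depending only on $\psi$ and $k$, such that $\pi^\zeta\models\forall\varphi_{\psi,k}$ whenever $\pi$ is accepted by a safety automaton that has at most $2^{2^k}$ states and accepts only models of $\psi$.
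\end{enumerate}
\end{theorem}
\begin{proof}
Algorithm~\ref{alg:one} stores a constant number of tables, each with $2^n$ entries of $O(n+2^k)$ bits. So we can take $m=O(n+k)$. Let $\varphi_{\psi,k}=\textsc{Run}(1^n01^k,m,\eta_\psi)$. Write $v_0,v_1,\dots$ for the blocks of a run, and $c_s$ for the table $c$ after $s$ iterations.

(i) Suppose a trace satisfies $\forall\varphi_{\psi,k}$ but not $\psi$. By Lemma~\ref{lem:run}, it carries a run that never rejects. Each iteration terminates, so the blocks partition the trace. Let $(\tau_s)$ be the fair thread of Lemma~\ref{lem:thread}. Since $\psi\notin\tau_0$, the score $c_s(\tau_s)$ starts at $0$. At each step it stays the same or grows by one. It cannot stay at a value $l$ forever, because $\theta_{l\bmod n}$ is settled infinitely often. So it reaches $K$ and the run rejects, a contradiction.

(ii) The machine has no choice states, so each row is determined by the rounds before it. Let $\zeta$ write these rows. Then $\pi^\zeta$ carries a run for every $\pi$.

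Let $S$ be an automaton as in the statement, put $N=2^{2^k}$, and fix a run of $S$ on $\pi$. Suppose the machine rejects, say $c_t(\tau_t)=K$. Define $\tau_s=v_s\tau_{s+1}$ for $s<t$. None of the scores $c_s(\tau_s)$ is $\bot$. Hence $\psi\notin\tau_0$, and the scores rise from $0$ to $K$ in steps of at most one.

For $i=0,\dots,2^nN$, consider the first index at which the score is $in$. Among these indices there are two, $s<s'$, such that $\tau_s=\tau_{s'}$ and $S$ is in the same state after $s$ blocks as after $s'$ blocks. Then $S$ accepts
\[ \pi'=v_0\cdots v_{s-1}(v_s\cdots v_{s'-1})^\omega. \]
Repeating the types in the same way gives a thread for $\pi'$. Between $s$ and $s'$ the score grows at least $n$ times, so every subformula is settled in the loop. The thread is therefore fair, and $\pi'\not\models\psi$ by Lemma~\ref{lem:thread}. This contradicts the assumption on $S$. So the run never rejects, and Lemma~\ref{lem:run} applies. \qed
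\end{proof}

In particular, the same annotator turns every transducer with at most $2^{2^k}$ states that enforces $\psi$ into a strategy for $\forall\varphi_{\psi,k}$.

\section{\LTL and \LTLfp Tasks and Env Specs}

An annotator looks only at earlier rounds, so either player can run it. We apply Theorem~\ref{thm:cert} once for each player.

\begin{proof}[of Theorem~\ref{thm:one}]
Let $\psi$ be an \LTL formula and let $k=c|\psi|$, with $c$ an integer as in Lemma~\ref{lem:small}. Put
\[ \varphi_s=\varphi_{\psi,k},\qquad \varphi_r=\neg\varphi_{\neg\psi,k}. \]
Theorem~\ref{thm:cert}(i) gives $\forall\varphi_s\models\psi\models\exists\varphi_r$. Hence (b) implies (a), and (a) implies (c). If the agent can enforce $\psi$, then the strategy of Lemma~\ref{lem:small}, together with the annotator of Theorem~\ref{thm:cert}(ii), enforces $\forall\varphi_s$. So (a) implies (b). If the agent cannot enforce $\psi$, then in the same way the environment enforces $\forall\varphi_{\neg\psi,k}$, which is the complement of $\exists\varphi_r$. So (c) implies (a).

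Now let $\Psi$ be an \LTLfp formula with quantified subformulas $Q_i\varphi_i$ for $1\le i\le r$. Take fresh propositions $y_1,\dots,y_r$ and let
\[
\f{def}=\X\true\to\bigwedge_{i}\big(\F(\f{last}\wedge y_i)\leftrightarrow\varphi_i|_{\X\true}\big).
\]
Then $\forall\f{def}$ says that, for all $t\ge1$, the proposition $y_i$ holds at position $t$ iff $\pi_{<t}\models\varphi_i$. An annotator can produce these values, setting all $y_i$ to false at position~$0$.

Replace $Q_i\varphi_i$ by $\X\F y_i$, $\X\G y_i$, $\G\F y_i$ or $\F\G y_i$, according as $Q_i$ is $\exists$, $\forall$, $\forall\exists$ or $\exists\forall$. This gives an \LTL formula $\psi$ that agrees with $\Psi$ on the models of $\forall\f{def}$. Consider the plays of the strategy given by Lemma~\ref{lem:small} for $\Psi$, annotated with the $y_i$. A product with a \DFA for each $\varphi_i$ shows that they form the language of a safety automaton with at most $2^{2^k}$ states, where $k=O(|\Psi|)$. The argument above now applies to $\varphi_s=\f{def}\wedge\varphi_{\psi,k}$ and $\varphi_r=\neg(\f{def}\wedge\varphi_{\neg\psi,k})$. \qed
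\end{proof}

Applying the theorem to $\Env\to\Task$ gives the following.

\begin{corollary}\label{cor:env}
Let $\Env$ and $\Task$ both be in \LTL or both be in \LTLfp, and let the environment be able to enforce $\Env$. One can compute in polynomial time an \LTLf formula $\varphi$ of size $O(|\Env|+|\Task|)$, with hidden outputs, such that $\forall\varphi$ is realizable iff $\Task$ can be enforced under $\Env$. The projection of every strategy for $\forall\varphi$ enforces $\Task$ under $\Env$. For \LTL, one hidden output suffices.
\end{corollary}

So Algorithm~2 of \cite{source}, which builds one \DFA and solves one safety game, solves all these problems in doubly exponential time.

\begin{remark}
In \cite{source} it is observed that no method was available for translating combinations of reachability and safety properties into \LTL synthesis. Corollary~\ref{cor:env} and the usual end-marker encoding (cf.~\cite{DV13}) give one of linear size, whose target is the syntactic safety fragment of \LTL.

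Put $\varphi$ in negation normal form and take a fresh input $e$. Obtain $\varphi^e$ by recursively replacing $\X\alpha$, $\wX\alpha$, $\alpha\U\beta$ and $\alpha\R\beta$ with $\neg e\wedge\X\alpha$, $e\vee\X\alpha$, $(\alpha\wedge\neg e)\W\beta$ and $(\alpha\vee e)\R\beta$. If $e$ first holds at position $t$, then $\pi\models\varphi^e$ iff $\pi_{<t+1}\models\varphi$. The environment may choose any $t$. Hence the strategies for $\forall\varphi$ are exactly the projections of the strategies for $\G\neg e\vee\varphi^e$.
\end{remark}

\section{Automata Tasks, Two Hidden Bits}

Algorithm~\ref{alg:two} handles a deterministic safety automaton $A_x$ that is computable from $x$ in time $2^{2^{O(|x|)}}$. We name its states by bit strings of a fixed length $2^{O(|x|)}$, with the all-zero string as the initial state. Unused strings have no transitions.

Deterministic time $2^{O(h)}$ equals alternating space $O(h)$ for $h\ge\log$ \cite{CKS81}. So there is an alternating Turing machine $\textsc{Step}$ that decides in space $2^{O(|x|)}$ whether $A_x$ has a transition from $q$ to $q''$ on a letter $a$. We may assume that its branching is binary and that all its branches halt.

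Intuitively, the agent announces the state of $A_x$ after each block. Writing a state takes a number of rounds that does not depend on the length of the block, so the announcements keep up with the play. Checking one is much slower, but this happens at most once, at the request of the environment.

To \emph{guess} a string, the machine uses choice states. To \emph{listen}, it reads the hidden input $e$ at the last position of the current row.

\begin{algorithm}[h]
\caption{Track machine for the automata $A_x$}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE $x$, and the numbers $m$, $\Lambda$, $|\Prop|$ in unary
\STATE $q'=$ the initial state of $A_x$
\REPEAT
\STATE $q=q'$; cut, and call the completed block $v$
\STATE guess a state $q'$ \COMMENT{the claim is that $v$ leads from $q$ to $q'$}
\UNTIL{listening returns $1$}
\FOR{each letter $a$ of $v$ in order, obtained from the probe}
\STATE guess a state $q''$
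\IF{listening returns $1$}
\STATE run $\textsc{Step}(x,q,a,q'')$, guessing at existential branches and listening at universal ones; idle forever if it accepts, and reject otherwise
\ENDIF
\STATE $q=q''$
\ENDFOR
\STATE idle forever if $q=q'$, and reject otherwise
\end{algorithmic}
\end{algorithm}

For some constant $c$, the machine uses at most $(2^{|x|}+m)^c$ cells and makes at most that many steps between consecutive cuts. We choose $m=O(|x|)$ so that this number is below $2^m$. A block then has fewer than $2^{2m}$ frames. Their counters are distinct and form a proper cyclic interval modulo $2^{2m}$.

The probe has a parameter $\langle\f{listen}\rangle$, parameters $\langle a_i\rangle$ for a counter value, $\langle o\rangle$ for each offset $o<\Lambda$, and $\langle p\rangle$ for each $p\in\Prop$. Let
\begin{align*}
\f{val}&=\textstyle\bigwedge_{p\in\Prop}(\langle p\rangle\to p),\\
\f{read}&=\F\big(\f{in}\wedge\f{fr}\wedge\textstyle\bigwedge_{i<2m}(a_i\leftrightarrow\langle a_i\rangle)\wedge\bigvee_{o<\Lambda}(\langle o\rangle\wedge\X^o\f{val})\big),\\
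\eta&=\big(\langle\f{listen}\rangle\wedge\F(\f{last}\wedge e)\big)\vee\big(\neg\langle\f{listen}\rangle\wedge\f{read}\big).
\end{align*}
The size of $\eta$ is $O(|x|)$. With offset $0$ and no proposition selected, $\f{read}$ tells whether a given counter value occurs in $v$. By trying all values, the machine finds the first and last frames of $v$. With one proposition selected, $\f{read}$ returns its value at any chosen position of $v$. This implements Line~6 without storing $v$.

\begin{proof}[of Theorem~\ref{thm:two}]
\emph{(a) implies (b).} Let $\varphi$ be the formula of Lemma~\ref{lem:run} for Algorithm~\ref{alg:two} and the probe $\eta$. It has size $O(|x|)$, hidden output $z$ and hidden input $e$. It suffices to show that $\varphi$ emulates the language of $A_x$.

For (E2), let the annotator write the run in which it guesses the true states of $A_x$ in Lines 4 and 7, and follows a winning strategy of the existential player in Line~9. These guesses depend only on earlier rounds. If $A_x$ accepts the play, then the true states exist and every transition submitted to $\textsc{Step}$ is correct. So the run never rejects, whatever the values of $e$.

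For (E1), let $\sigma'$ enforce $\forall\varphi$. By Lemma~\ref{lem:run}, each of its plays carries a run that never rejects. Take a play in which $e$ is always false. The machine stays in Lines 2--5, with blocks $v_0,v_1,\dots$ and announced states $q_1,q_2,\dots$. Let $q_0$ be the initial state. We claim that $v_s$ leads from $q_s$ to $q_{s+1}$ for every $s$, so that $A_x$ accepts the play.

Suppose this fails for some $s$. Let the environment make the same moves until the machine listens after guessing $q_{s+1}$, and let it set $e$ at that moment. From then on it sets $e$ in Line~8 as soon as $(q,a,q'')$ is not a transition, and it follows a winning strategy of the universal player in Line~9. It can do so because it has seen a whole row when it chooses $e$ at the end of that row.

If some guessed transition is wrong, the machine rejects in Line~9. Otherwise the guesses form the run of $A_x$ from $q_s$ on $v_s$. This run does not end in $q_{s+1}$, so the machine rejects in Line~13. In both cases a play of $\sigma'$ violates $\forall\varphi$, a contradiction.

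\smallskip
\emph{(b) implies (c).} This is immediate.

\smallskip
\emph{(c) implies (a).} Let $\varphi$ emulate $P_x$ with annotator $\zeta$. Build the deterministic safety automaton for $\forall\varphi$, and compute the agent's winning region $W$. If the initial state is not in $W$, then by (E2) no strategy enforces $P_x$, and we return an automaton without transitions.

Otherwise, call an agent move \emph{safe} at $q\in W$ if every reply leads into $W$. Let $B$ be the safety automaton on $W$ that keeps the transitions in which the move is safe and the hidden inputs are false, and erases the hidden outputs. Every state of $B$ has an infinite run.

The language of $B$ is the set of plays of the strategies that enforce $P_x$. Indeed, an infinite run of $B$ uses only safe moves, so some strategy for $\forall\varphi$ follows it, and (E1) applies. Conversely, if $\sigma$ enforces $P_x$, then $\sigma^\zeta$ makes only safe moves, so $\zeta$ builds a run of $B$ on each play of $\sigma$. It follows that $B$ and $P_x$ are enforced by the same strategies.

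It remains to determinize $B$. We use the standard pruning of history-deterministic safety automata (see \cite{BL23}), and recall the argument. Write $L(q)$ for the language of $B$ from $q$. Call $q$ \emph{good} if a run from $q$ can be built letter by letter for every trace in $L(q)$. The annotator shows that the initial state is good. Since finite runs extend to infinite ones, a good state $q$ simulates every state whose language is contained in $L(q)$.

Let $q$ be good and have an $a$-successor. The successor $q'$ chosen on $a$ is good and has language $a^{-1}L(q)$. So it simulates all $a$-successors of $q$. Any $a$-successor that simulates all the others simulates $q'$, and hence is also good and has language $a^{-1}L(q)$. Keeping one such successor, wherever one exists, yields an equivalent deterministic automaton. The simulation preorder is computable in time polynomial in $B$, so the total time is $2^{2^{O(|x|)}}$. \qed
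\end{proof}

\begin{corollary}
Suppose a synthesis problem has an algorithm that, in time $2^{2^{\mathrm{poly}(n)}}$, returns a finite-state agent strategy that is a solution, or reports that there is no solution. Then each instance can be translated in polynomial time into a task $\forall\varphi$ with one hidden output and one hidden input. The task is realizable iff the instance has a solution, and every strategy for it projects to a solution.
\end{corollary}
\begin{proof}
Pad the instance so that the running time is $2^{2^{O(|x|)}}$. Apply Theorem~\ref{thm:two} to the set of plays of the returned strategy, which no other strategy enforces, or to the empty set if there is no solution. \qed
\end{proof}

Examples are \LTL and \textsc{ctl}$^*$ synthesis with incomplete information \cite{KV00}, and best-effort \LTL synthesis \cite{ADR21}.

\paragraph{Comparison of the two algorithms.}
Algorithm~\ref{alg:two} is more general, but its guarantee concerns strategies only. A single trace may satisfy $\forall\varphi$ with false announcements that nobody disputed. Algorithm~\ref{alg:one} guarantees $\psi$ on every trace that satisfies the safety task, and it needs no hidden input.

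\section{Fewer Hidden Bits}

We first show that Theorem~\ref{thm:one} fails without $z$.

\begin{theorem}\label{thm:lower}
There are realizable \LTL formulas $\psi_n$ of size $O(n)$ with the following property. If $\varphi$ is an \LTLf formula over the same propositions, $\forall\varphi\models\psi_n$, and $\forall\varphi$ is realizable, then $|\varphi|\ge2^{n/2}-1$.
\end{theorem}
\begin{proof}
The inputs encode two $n$-bit numbers, an \emph{address} $u$ and a \emph{value} $v$. The only output is $s$, for ``stop''. Put $V=2^n$ and $\psi_n=\Env\to\Task$, where $\Env$ says that $u$ grows by one modulo $V$ in every round. With
\begin{align*}
\f{hit}&=\neg s\wedge\textstyle\bigwedge_i\big(u_i\leftrightarrow(\neg s\U(s\wedge v_i))\big),\\
\mathsf H\theta&=\X\big((\neg s\wedge\neg\f{hit})\U(\f{hit}\wedge\theta)\big),\\
\f{up}&=\textstyle\bigvee_i\big(\neg v_i\wedge\mathsf Hv_i\wedge\bigwedge_{j>i}(v_j\leftrightarrow\mathsf Hv_j)\big),
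\end{align*}
let $\Task=\F s\wedge\big(\neg s\U(\f{hit}\wedge\mathsf H\true\wedge\neg\f{up})\big)$. In words, the agent must stop. The value supplied in the round of its first stop names an address, and the earlier values at that address must fail to be strictly increasing. The size is $O(n)$. The agent wins by stopping after $V(V+1)$ rounds, when every address has received $V+1$ values.

Let $\varphi$ be as in the statement, let $\ell=|\varphi|$, and let $\sigma$ enforce $\forall\varphi$. Call a finite trace \emph{pending} if it has no stop, its addresses are $0,1,2,\dots$ modulo $V$, and the values at some address are strictly increasing. Every pending trace satisfies $\varphi$. To see this, feed its inputs to $\sigma$. If $\sigma$ stopped during the trace, the environment could name that address and keep counting, which would violate $\psi_n$. So the trace is a prefix of a play of $\sigma$.

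We now use the types of $\varphi$. For every finite trace $w$ and type $\tau$, we have $w^i\tau=w^\ell\tau$ for all $i\ge\ell$. Indeed, list the subformulas so that each comes after its own subformulas. Suppose the first $j-1$ bits of $w^i\tau$ are constant for $i\ge j-1$. By $(*)$, from then on bit $j$ evolves by a fixed monotone map on $\{0,1\}$. Such a map is idempotent, so bit $j$ is constant for $i\ge j$.

A \emph{table} is a map $T$ from addresses to values. Let $w_T$ be the trace of length $V$, without a stop, that lists it. The trace $w_T^\omega$ violates $\psi_n$. So some prefix $w_T^iy_T$ violates $\varphi$, where $y_T$ is a non-empty prefix of $w_T$. By the previous paragraph we may take $i\le\ell$. The \emph{signature} of $T$ is the sequence
\[ \f{tp}(y_T),\ \f{tp}(w_Ty_T),\ \dots,\ \f{tp}(w_T^iy_T). \]
There are at most $2^{(\ell+1)^2}$ signatures.

Suppose the tables with some signature $\tau_0,\dots,\tau_i$ take more than $\ell$ values at some address. Choose $T_0,\dots,T_i$ among them with strictly increasing values at that address. Then $\rho=w_{T_0}\cdots w_{T_{i-1}}y_{T_i}$ is pending. But $\f{tp}(y_{T_i})=\tau_0$, and each of these tables $T$ satisfies $w_T\tau_j=\tau_{j+1}$ for all $j<i$. So $\f{tp}(\rho)=\tau_i$ and $\rho$ violates $\varphi$, a contradiction.

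Hence each signature belongs to at most $\ell^V$ tables, and $V^V\le\ell^V2^{(\ell+1)^2}$. Either $\ell>V/2$ or $(\ell+1)^2\ge V$. In both cases $\ell\ge\sqrt V-1$. \qed
\end{proof}

The dependence on $k$ in Theorem~\ref{thm:cert} is also optimal, and the hidden input in Theorem~\ref{thm:two} is unlikely to be removable.

\begin{proposition}
\begin{enumerate}
\item For $\psi=\F p$, every formula with properties (i) and (ii) of Theorem~\ref{thm:cert} has size $\Omega(k)$, for any number of hidden outputs.
\item Suppose every family as in Theorem~\ref{thm:two}(a) is emulated by polynomial-time computable formulas without hidden inputs. Then EXPSPACE $=$ 2EXPTIME.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Let $N=2^{2^k}$. A safety automaton with $N$ states accepts only the trace $\emptyset^{N-1}\{p\}^\omega$. So some annotation of this trace satisfies $\forall\varphi$. If $\varphi$ had a \DFA with fewer than $N$ states, the run would repeat a state before reading $p$. Iterating the loop would give a model of $\forall\varphi$ in which $p$ never holds. Thus $2^{2^{O(|\varphi|)}}\ge N$.

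2. By padding, some 2EXPTIME-complete language is decidable in time $2^{2^{O(n)}}$. Let $P_x$ have no inputs, and let it contain all traces if $x$ is in this language and none otherwise. With no inputs at all, $\forall\varphi$ is realizable iff it is satisfiable. This can be decided in EXPSPACE \cite{ADRV}. \qed
\end{proof}

\section{Conclusion}

We have shown that a single \LTLf safety task of linear size, with one hidden output, covers \LTL synthesis under \LTL environment specifications. With a hidden input as well, such tasks emulate exactly the safety games whose deterministic automata can be built in time $2^{2^{O(n)}}$. The richer temporal operators of \LTL and \LTLfp can thus be traded for hidden propositions, at a constant factor in the number of subformulas.

Our formulas describe Turing machines, and their constants are large. Whether a direct encoding of Algorithm~\ref{alg:one} can be useful to existing \LTLf tools is open. We also do not know the exact worst-case size of $\varphi_s$ without hidden propositions, or whether Theorem~\ref{thm:one} holds for \LTLfp with a single hidden bit.

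\end{document}
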